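\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\st}{st}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\alphb}{\mathcal{A}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\wgn}{\widehat{\gamma}}
\newcommand{\tgn}{\widetilde{\gamma}}

\begin{document}
\title{A sharp exponential lower bound on the sample size of the CRECHE change-point estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CRECHE estimator of Johnson, Sejdinovic, Cruise, Ganesh and Piechocki links each position of a string to its longest match, and estimates a change-point by a position that few links cross. We determine how much data it needs to find a small change. Suppose that a strictly positive, non-lattice Markov source, possibly IID, has its transition matrix moved by $\epsilon$ in a fixed direction. As $\epsilon\to0$, the sample size from which CRECHE is reliable is $\exp((\lambda^*+o(1))/\epsilon)$. The constant $\lambda^*$ is explicit, and is positive for all directions outside a hyperplane. For sample sizes between roughly $\epsilon^{-2}$ and this threshold, the estimate goes to an end of the string. The cause is a net flow of links from one source to the other, which makes one crossing parameter of the original toy model exceed one. A different function of the same crossing counts is consistent throughout this range.
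\end{abstract}

\section{Introduction and notation}\label{sec:intro}

Consider a string $x$ over a finite alphabet $\alphb$, whose first $n\gamma$ symbols come from one source and whose later symbols come from another. Johnson, Sejdinovic, Cruise, Ganesh and Piechocki \cite{creche} proposed estimating $\gamma$ from the positions of longest matches, with no model for either source.

\begin{definition}[\cite{creche}]\label{def:creche}
For $0\le i<n$, let $S_i$ be the set of $j\in\{0,\dots,n-1\}\setminus\{i\}$ for which $x_jx_{j+1}\cdots$ has the longest common prefix with $x_ix_{i+1}\cdots$. \emph{Graph Model A} links $i$ to a uniformly chosen $T_i\in S_i$, the choices being independent given $x$. For $1\le j\le n-1$ put
\[
C_{LR}(j)=\#\{i: i<j\le T_i\},\qquad C_{RL}(j)=\#\{i: T_i<j\le i\},
\]
\[
\psi_{LR}(j)=\frac{C_{LR}(j)}{n-j}-\frac jn,\qquad \psi_{RL}(j)=\frac{C_{RL}(j)}{j}-\frac{n-j}n,
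\]
and $\psi=\max(\psi_{LR},\psi_{RL})$. The CRECHE estimator is $\wgn=n^{-1}\argmin_j\psi(j)$.
\end{definition}

Ties in the minimum may be broken in any way. We let matches run past position $n-1$, but the results also hold if they are cut off there.

The main theorem of \cite{creche} concerns a toy model, Graph Model B. Its links are independent, and a target on the far side of the change-point has relative weight $\alpha_L<1$ or $\alpha_R<1$, according to the side on which the link starts. In that model
\begin{equation}\label{eq:toy}
\pr\left(|\wgn-\gamma|\ge s/\sqrt n\right)\le K/s^2 ,
\end{equation}
with $K$ a rational function of $\alpha_L$, $\alpha_R$ and $\gamma$. The first open problem in \cite{creche} asks for a version of \eqref{eq:toy} for Graph Model A. We show that, even for IID sources, the constant in such a bound must in general be exponential in the inverse size of the change.

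\begin{definition}\label{def:source}
Fix $\gamma\in(0,1)$, a transition matrix $P$ on $\alphb$ with strictly positive entries and stationary law $\pi$, and a matrix $V\ne0$ with zero row sums. For small $\epsilon>0$, let $\mu_1$ and $\mu_2$ be the stationary Markov sources with matrices $P$ and $P+\epsilon V$. With $m=\lfloor n\gamma\rfloor$, draw $x_0,\dots,x_{m-1}$ from $\mu_1$ and, independently, $x_m,x_{m+1},\dots$ from $\mu_2$. Using natural logarithms, put
\[
I=\sum_{a,b}\pi_a\frac{V_{ab}^2}{P_{ab}},\qquad
\kappa=\sum_{a,b}\pi_aV_{ab}\frac{\log P_{ab}}{1-P_{ab}},\qquad
\lambda^*=\frac1I\max\left(\frac{\kappa}{1-\gamma},\,-\frac{\kappa}{\gamma}\right).
\]
We call $P$ \emph{non-lattice} if there is no $r>0$ such that the sum of $\log P_{ab}$ along every closed walk lies in $r\mathbb Z$.
\end{definition}

The matrix $P$ is non-lattice whenever some ratio $\log P_{aa}/\log P_{bb}$ is irrational. This covers almost every Markov source and almost every IID source. A non-lattice $P$ has a non-constant row, and $p\mapsto(\log p)/(1-p)$ is strictly increasing. Hence $\lambda^*>0$ for all $V$ outside a hyperplane.

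\begin{theorem}\label{thm:main}
In the setting of Definition \ref{def:source}, let $P$ be non-lattice, and let $n\to\infty$ and $\epsilon\to0$.
\begin{enumerate}
\item If $\limsup\epsilon\log n<\lambda^*$ and $\epsilon\sqrt n/\log^3n\to\infty$, then
\[
\min(\wgn,1-\wgn)\to0\quad\text{in probability.}
\]
If the minimisation is restricted to $\delta n\le j\le(1-\delta)n$, for a fixed $\delta\in(0,1/2)$, then the estimate tends in probability to $\delta$ when $\kappa>0$, and to $1-\delta$ when $\kappa<0$.
\item If $\liminf\epsilon\log n>\lambda^*$, then $\wgn-\gamma=O_\pr(n^{-1/2}\log^4n)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:min}. \end{proof}

\begin{corollary}\label{cor:size}
Let $P$ be non-lattice and fix $0<\delta<\min(\gamma,1-\gamma)$. Let $N(\epsilon)$ be the least $N\ge2$ such that $\pr(|\wgn-\gamma|\ge\delta)\le1/2$ for all $n\ge N$. Then
\[
\lim_{\epsilon\to0}\epsilon\log N(\epsilon)=\lambda^*.
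\]
If $\lambda^*>0$ and \eqref{eq:toy} holds under Graph Model A for all $n$ and $s$, with $K=K(\epsilon)$, then $\liminf_{\epsilon\to0}\epsilon\log K(\epsilon)\ge\lambda^*$.
\end{corollary}
\begin{proof}
For $\lambda>\lambda^*$, part 2 of the theorem applies along every sequence with $\epsilon\to0$ and $n\ge e^{\lambda/\epsilon}$. Thus $N(\epsilon)\le\lceil e^{\lambda/\epsilon}\rceil$ for small $\epsilon$. For $0<\lambda<\lambda^*$, part 1 applies to $n=\lfloor e^{\lambda/\epsilon}\rfloor$. For small $\epsilon$ it gives $N(\epsilon)>n$ and, on taking $s=\delta\sqrt n$, also $K(\epsilon)\ge\delta^2n/2$.
\end{proof}

For instance, suppose that the probability of heads of a coin changes from $1/5$ to $1/5+\epsilon$, one fifth of the way through the sample. Then $N(\epsilon)=2.048^{(1+o(1))/\epsilon}$ (Example \ref{ex:coin}), whereas counting heads needs a sample of order $\epsilon^{-2}$.

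The loss comes from the way in which $\psi$ combines the two crossing counts. Writing $t=j/n$, define
\[
\chi(j)=\frac{|C_{LR}(j)-C_{RL}(j)|}{n}+t(1-t)-\frac{(1-t)C_{LR}(j)+tC_{RL}(j)}{n}
\]
and $\tgn=n^{-1}\argmax_j\chi(j)$.

\begin{theorem}\label{thm:repair}
In the setting of Definition \ref{def:source}, as $n\to\infty$ and $\epsilon\to0$ we have $\tgn-\gamma=O_\pr(\epsilon^{-2}n^{-1/2}\log^3n)$. If $P$ is non-lattice and $\kappa\ne0$, then
\[
\tgn-\gamma=O_\pr\left(\frac{\log^3n}{\epsilon\sqrt n}\right).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:min}. \end{proof}

So $\tgn$ is consistent in the whole range of Theorem \ref{thm:main}(1). Up to logarithms, that range begins where estimation first becomes possible. Indeed, the laws of the string under two values of $\gamma$ have relative entropy $O(1+n\epsilon^2)$ by the chain rule, so no estimator is consistent for both when $n\epsilon^2$ is bounded.

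Section \ref{sec:lit} reviews related work. Sections \ref{sec:match} and \ref{sec:two} state the two propositions behind the theorems, and Section \ref{sec:ex} gives examples. The proofs are in the appendix.

\section{Change-point and string matching literature}\label{sec:lit}

The closest work is \cite{creche}, where the evidence for Graph Model A consists of experiments and a heuristic based on typical sets. We know of no earlier analysis of CRECHE for small changes. For estimators built on empirical distributions, see Ben Hariz, Wylie and Zhang \cite{benhariz}.

Graph Model A is a nearest-neighbour graph on the suffixes of $x$. Chen and Zhang \cite{chenzhang} developed change-point detection from similarity graphs on independent observations. Chen and Friedman \cite{chenfriedman} observed that counting edges between two samples can fail in high dimension, because one sample attracts the edges of the other. Chu and Chen \cite{chuchen} exhibited the resulting bias in change-point estimates. Their remedy combines a difference of edge counts with the weighted count of Chen, Chen and Su \cite{ccs}. The statistic $\chi$ is a directed version of that idea, and our contribution to it is the guarantee for match graphs.

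The nearest analogue of Theorem \ref{thm:main} is due to Bhattacharya \cite{bhattacharya}, who studied the nearest-neighbour two-sample test for independent points in $\mathbb R^d$. Its detection threshold is $n^{-1/4}$ for $d\le8$. For $d\ge9$ it lies between $n^{-1/2+2/d}$ and $n^{-2/d}$, depending on the direction of the alternative. Kanekar \cite{kanekar} compares one-sided and two-sided versions of the test, and Chen \cite{chen26} studies how the response to a change of scale depends on dimension. As in \cite{bhattacharya}, our threshold arises from a competition between terms of first and second order in $\epsilon$. Here, however, it is logarithmic in $n$ already for a binary alphabet. Moreover, the maximum in the definition of $\psi$ makes both signs of the first-order term harmful.

On the string matching side, the approximation of suffix trees by tries of independent strings goes back to Jacquet and Szpankowski \cite{js}. We need a version that retains the match position and allows two sources, and we derive it from the Poisson process approximation of Arratia, Goldstein and Gordon \cite{agg}. We also use two devices described by Janson \cite{janson}: viewing the depth in a Poisson trie as a first passage time, and evaluating sums over words by the key renewal theorem.

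\section{Match positions for sources with a change-point}\label{sec:match}

From now on we write $\gamma$ for $m/n$. This is harmless, since all estimates are uniform for $\gamma$ in compact subsets of $(0,1)$. We take $n$ large and $\epsilon$ small, and $c$ and $C$ denote positive constants that depend on neither. Put $\sigma(i)=1$ for $i<m$ and $\sigma(i)=2$ otherwise.

For a finite word $w$, let $\mu_r(w)$ be the probability that source $r$ begins with $w$, and let $M=\gamma\mu_1+(1-\gamma)\mu_2$. The following experiment is an idealisation of a single link.

\begin{definition}\label{def:ideal}
The \emph{ideal link} from side $r\in\{1,2\}$ is generated as follows. Draw $Y=Y_1Y_2\cdots$ from $\mu_r$. For each $0\le j<n$ and $k\ge0$, independently place a Poisson number of points with \emph{label} $j$ at \emph{level} $k$, with mean
\[
\mu_{\sigma(j)}(Y_1^k)-\mu_{\sigma(j)}(Y_1^{k+1}).
\]
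Return the label of a uniformly chosen point on the highest occupied level. If there are no points, return a uniform label.
\end{definition}

Given $Y$, the number of points at levels $k$ and above has mean $nM(Y_1^k)$. Summing over the highest occupied level shows that the ideal link equals $j$ with probability $g_{r\sigma(j)}/n$, where
\begin{equation}\label{eq:g}
g_{rs}=e^{-n}+\sum_{w}\sum_{b\in\alphb}\mu_r(wb)\,\frac{\mu_s(w)-\mu_s(wb)}{M(w)-M(wb)}\left(e^{-nM(wb)}-e^{-nM(w)}\right).
\end{equation}
Here $w$ runs over all finite words, including the empty one. Since $\gamma g_{r1}+(1-\gamma)g_{r2}=1$, the matrix $g$ is determined by
\[
D=g_{12}-g_{21},\qquad G=g_{11}-g_{12}-g_{21}+g_{22}.
\]
Explicitly, with $\zeta_1=-(1-\gamma)$ and $\zeta_2=\gamma$,
\begin{equation}\label{eq:rank}
g_{rs}=1+D\zeta_s+G\zeta_r\zeta_s .
\end{equation}
The parameter $G$ measures the preference of links for their own side, and $D$ measures their net flow from left to right. Write
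\[
h(t)=\min(t,\gamma)-t\gamma,\qquad \eta=n^{-1/2}\log^3n .
\]

\begin{proposition}\label{prop:fluid}
In the setting of Definition \ref{def:source}, with probability $1-O(n^{-8})$ the following hold for all $1\le j\le n-1$, where $t=j/n$:
\begin{align*}
\left|C_{LR}(j)/n-\left[t(1-t)+Dt\,h(t)-Gh(t)^2\right]\right|&\le\eta,\\
\left|C_{RL}(j)/n-\left[t(1-t)-D(1-t)h(t)-Gh(t)^2\right]\right|&\le\eta.
\end{align*}
\end{proposition}
\begin{proof} See Appendix \ref{app:fluid}. \end{proof}

\section{Comparison with the toy model}\label{sec:two}

The ideal link has the law prescribed by Graph Model B, with $\alpha_L=g_{12}/g_{11}$ and $\alpha_R=g_{21}/g_{22}$. Proposition \ref{prop:fluid} therefore confirms the mean curves computed in \cite{creche}. The assumptions $\alpha_L<1$ and $\alpha_R<1$ say that the two numbers
\begin{equation}\label{eq:A}
A_L=g_{11}-g_{12}=(1-\gamma)G-D,\qquad A_R=g_{22}-g_{21}=\gamma G+D
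\end{equation}
are positive, and this is what can fail. Let $H$ be the entropy rate of $\mu_1$.

\begin{proposition}\label{prop:DG}
In the setting of Definition \ref{def:source}, let $n\to\infty$ and $\epsilon\to0$. Then $G\ge c\min(1,\epsilon^2\log n)$ and $|D|\le C\epsilon$. If $\epsilon^2\log n\to0$, then
\[
G=(1+o(1))\frac IH\,\epsilon^2\log n .
\]
If in addition $P$ is non-lattice, then $D=(\kappa/H+o(1))\epsilon$.
\end{proposition}
\begin{proof} See Appendix \ref{app:DG}. \end{proof}

Informally, a match has about $(\log n)/H$ symbols, and each carries information of order $\epsilon^2$ about the side it came from. This accounts for $G$. On the other hand, some suffixes attract more links than others, and a change of source alters the mean in-degree at first order in $\epsilon$. This accounts for $D$. By \eqref{eq:A}, the first effect overtakes the second when $\epsilon\log n$ passes $\lambda^*$. Before then, the mean curve of $\psi$ is monotone on the whole interval.

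\section{Examples}\label{sec:ex}

\begin{example}[A biased coin]\label{ex:coin}
Let both rows of $P$ be $(1/5,4/5)$, let both rows of $V$ be $(1,-1)$, and let $\gamma=1/5$. The source is non-lattice because $\log5/\log2$ is irrational. We have $I=25/4$ and
\[
\kappa=\tfrac54\log\tfrac15-5\log\tfrac45=-\tfrac54\log\tfrac{256}{125}.
\]
Hence $\lambda^*=\log(256/125)=\log2.048$.
\end{example}

\begin{example}[Equal marginals]
Let $P_{ab}=\pi_b$ be a non-lattice IID source, and suppose that $P+\epsilon V$ also has stationary law $\pi$. Then $\sum_a\pi_aV_{ab}=0$ for every $b$, so $\kappa=\lambda^*=0$. Thus a change from an IID source to a Markov source with the same marginal lies in the exceptional hyperplane. The repeated trials in \cite{creche} use a pair of sources of this type, in the opposite order.
\end{example}

\begin{example}[A fair coin or die]\label{ex:fair}
Let $P_{ab}=1/|\alphb|$, which is a lattice case. For every direction $V$, CRECHE is consistent when $\epsilon\to0$ and $\epsilon n^{1/4}/\log n\to\infty$, as we check in Appendix \ref{app:min}. A polynomial sample size therefore suffices for a fair coin, while almost every biased coin requires an exponential one.
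\end{example}

\section{Discussion}

For strictly positive non-lattice Markov sources we have found the exponential growth rate of the sample size that CRECHE needs. Some cases are left open.
\begin{enumerate}
\item Theorem \ref{thm:main} does not cover the critical case $\epsilon\log n\to\lambda^*$. Nor does it describe $\wgn$ when $\epsilon\sqrt n=O(\log^3n)$.
\item When $\kappa=0$, Corollary \ref{cor:size} gives only $\log N(\epsilon)=o(1/\epsilon)$. A finer answer seems to need a rate of convergence in the renewal theorem. For general lattice sources we expect $\kappa$ to be replaced by a periodic function of $\log n$.
\item When $\kappa=0$, our guarantee for $\tgn$ needs $n$ of order $\epsilon^{-4}$, up to logarithms. We do not know whether another function of the two crossing processes does better.
\end{enumerate}

\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:repair}}

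Fix $\theta>0$ such that all entries of $P$ and $P+\epsilon V$ are at least $\theta$. The string $x$ is a time-inhomogeneous Markov chain whose initial and transition probabilities lie in $[\theta,1-\theta]$.

Write $\mu_r(b|w)=\mu_r(wb)/\mu_r(w)$, and similarly for $M$. Then $M(b|w)$ is a convex combination of $\mu_1(b|w)$ and $\mu_2(b|w)$, and $\mu_r(w)\le CM(w)$. The difference $\mu_2(b|w)-\mu_1(b|w)$ equals $\epsilon V_{ab}$ if $w$ ends in $a$, and is $O(\epsilon)$ if $w$ is empty.

Let $\ell=O(\log n)$ be the least integer with $(1-\theta)^\ell\le n^{-10}$. We call $W_i=x_i^{i+\ell-1}$, for $0\le i<n$, the \emph{window} at $i$.

\subsection{The law of one link}\label{app:link}

For a finite indexed family of words of length $\ell$, let $S_i$ consist of the indices $j\ne i$ whose word has the longest common prefix with word $i$. Define the \emph{weights} of the family by $\omega(i,j)=\mathbf 1\{j\in S_i\}/|S_i|$.

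\begin{lemma}\label{lem:lip}
Deleting one word from a family of at least three changes the weights by at most $2\ell+3$ in total absolute value. (Weights involving the deleted index become zero.)
\end{lemma}
\begin{proof}
Let $z$ be the deleted index. Row $z$ changes by $1$. Every other row $i$ changes by exactly $2\omega(i,z)$, including when $S_i=\{z\}$.

For $0\le k\le\ell$, let $Q_k$ be the set of $i$ such that $z\in S_i$ and the longest common prefix of words $i$ and $z$ has length $k$. If $i\in Q_k$, then $S_i$ contains $z$ and $Q_k\setminus\{i\}$, so $\omega(i,z)\le1/|Q_k|$. Hence $\sum_i\omega(i,z)\le\ell+1$.
\end{proof}

We use a standard coupling. Fix a letter $a_0$, and generate $x_i=\phi_i(x_{i-1},U_i)$ from independent uniform variables $U_i$, choosing $\phi_i$ so that $x_i=a_0$ whenever $U_i\le\theta$. For $i\ge\ell$, let $\tilde x_i$ be the result of running this recursion from $a_0$ at time $i-\ell$. For $i<\ell$, let $\tilde x_i=x_i$.

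Then $\tilde x_i=x_i$ for all $i<n+\ell$, except with probability $O(n^{-9})$. Also, a window of $\tilde x$ is independent of the family of windows at distance $2\ell$ or more. Consequently:
\begin{itemize}
\item[(M)] For each $j$, the joint law of $W_j$ and $(W_{j'}:|j'-j|\ge2\ell)$ is within $O(n^{-9})$ in total variation of the product of its two marginals.
\end{itemize}

We also use the following consequence of \cite[Theorem 2]{agg}. Let $(X_\alpha)$ be a finite family of indicators, and give each index $\alpha$ a neighbourhood $\mathcal N_\alpha\ni\alpha$. Then $(X_\alpha)$ is within total variation distance $4(b_1+b_2+b_3)$ of a family of independent Poisson variables with the same means, where
\[
b_1=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\ep X_\alpha\,\ep X_\beta,\qquad
b_2=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\ep [X_\alpha X_\beta],
\]
\[
b_3=\sum_\alpha\ep\bigl|\ep[X_\alpha\mid X_\beta,\ \beta\notin\mathcal N_\alpha]-\ep X_\alpha\bigr| .
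\]

Let $\JJ=\{0,\dots,n-1\}\setminus\{m-\ell+1,\dots,m-1\}$ index the windows that do not straddle the change-point. Let $\omega^\circ$ be the weights of $(W_j)_{j\in\JJ}$, extended by zero to the other indices.

\begin{lemma}\label{lem:link}
For every $i\in\JJ$,
\[
\sum_{j=0}^{n-1}\left|\ep\,\omega^\circ(i,j)-\frac{g_{\sigma(i)\sigma(j)}}n\right|\le\frac{C\log^5n}{n}.
\]
\end{lemma}
\begin{proof}
For a word $y$ of length at least $\ell$, define its \emph{stem} $\st(y)$ to be its shortest prefix $w$ with $nM(w)\le\log^2n$. The stem has length less than $\ell$, and
\begin{equation}\label{eq:stem}
nM(\st(y))\ge\theta\log^2n,\qquad \mu_r(\st(y))\le C\log^2n/n\quad(r=1,2).
\end{equation}
A window begins with $\st(y)$ exactly when its own stem is $\st(y)$.

We first claim that, for all $j<j'$ in $\JJ$, whether or not the windows overlap,
\begin{equation}\label{eq:coll}
\pr(\st(W_j)=\st(W_{j'}))\le C\log^2n/n .
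\end{equation}
Condition on $x_0^{j'-1}$, and let $z$ be the infinite repetition of $x_j^{j'-1}$. Any common prefix of $W_j$ and $W_{j'}$ is a prefix of $z$. The event thus requires the known word $\st(z)$ to occur at $j'$. This has conditional probability at most $\mu_{\sigma(j')}(\st(z))/\theta$, which proves the claim.

Now $\ep\,\omega^\circ(i,\cdot)$ is the law of the link from $i$ in the family $(W_j)_{j\in\JJ}$. We compare it with the ideal link in three steps.

\emph{Step 1: nearby windows.} Let $\JJ_i=\{j\in\JJ:|j-i|\ge2\ell\}$. For $j\in\JJ_i$ and $|\st(W_i)|\le k\le\ell$, let $X_{j,k}$ indicate that the longest common prefix of $W_i$ and $W_j$ has length $k$. Regard $X_{j,k}=1$ as a point with label $j$ at level $k$.

By \eqref{eq:coll}, except with probability $O(\log^3n/n)$, no index of $\JJ\setminus\JJ_i$ other than $i$ has the stem of $W_i$. In that case, provided the array $X$ is not empty, the link from $i$ is a uniform choice from its highest occupied level. By (M), at a cost of $O(n^{-9})$ in total variation, we may replace $W_i$ in the definition of $X$ by $Y_1^\ell$, where $Y\sim\mu_{\sigma(i)}$ is independent of $x$.

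\emph{Step 2: Poisson approximation.} Condition on $Y$, and let $(j',k')$ be a neighbour of $(j,k)$ when $|j-j'|<2\ell$. By \eqref{eq:stem}, $b_1\le4n\ell(C\log^2n/n)^2$. By (M), $b_3=O(\ell n^{-8})$.

Terms with $j=j'$ contribute nothing to $b_2$. We average the others over $Y$. With the outer sum taken over $j,j'\in\JJ_i$ such that $0<|j-j'|<2\ell$, the bounds \eqref{eq:stem} and \eqref{eq:coll} give
\[
\ep\, b_2=\sum_{j,j'}\sum_w\pr(\st(Y)=w)\,\pr(\st(W_j)=\st(W_{j'})=w)
\le4n\ell\left(\frac{C\log^2n}n\right)^2 .
\]
So, at a cost of $O(\log^5n/n)$, we may replace $X$ by conditionally independent Poisson variables with the same means.

\emph{Step 3: completing the array.} The resulting array is that of Definition \ref{def:ideal}, restricted to labels in $\JJ_i$ and levels at least $|\st(Y)|$, with all levels from $\ell$ upwards merged. It is non-empty and returns the same label as the full array, unless the full array has one of the following:
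\begin{itemize}
\item no point at level $|\st(Y)|$ or above, which has probability at most $e^{-\theta\log^2n}$;
\item a point at such a level with label outside $\JJ_i$, which has probability $O(\ell\log^2n/n)$;
\item a point at level $\ell$ or above, which has probability at most $n^{-9}$.
\end{itemize}
In particular, the original array $X$ is empty with probability $O(\log^5n/n)$. Adding the errors proves the lemma.
\end{proof}

\subsection{The crossing processes}\label{app:fluid}

\begin{proof}[Proof of Proposition \ref{prop:fluid}]
Let $\omega$ be the weights of the family of all $n$ windows, and put $F_j=\sum_{i<j\le i'}\omega(i,i')$. By Lemma \ref{lem:lip}, $\omega$ and $\omega^\circ$ differ by $O(\ell^2)$ in total. Note that
\[
\frac1n\sum_{i<j}\zeta_{\sigma(i)}=-h(t),\qquad \frac1n\sum_{j\le i<n}\zeta_{\sigma(i)}=h(t).
\]
Hence Lemma \ref{lem:link} and \eqref{eq:rank} give
\[
\ep F_j/n=t(1-t)+Dt\,h(t)-Gh(t)^2+O(\log^5n/n).
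\]

Changing one symbol of $x$ replaces at most $\ell$ windows. A replacement is a deletion followed by an insertion, so $F_j$ changes by $O(\ell^2)$. Now take two strings that first differ at position $i$, and continue them with the same $U_{i+1},U_{i+2},\dots$. On average they differ in at most $1/\theta$ places. The Doob martingale $\ep[F_j\mid x_0^i]$ therefore has increments $O(\ell^2)$, and it has at most $2n$ steps. Azuma's inequality gives
\[
\pr(|F_j-\ep F_j|>n\eta/3)\le2e^{-c\log^2n}.
\]

The argument for \eqref{eq:coll} shows that $\pr(W_i=W_{i'})\le(1-\theta)^\ell$ for all $i\ne i'$. So all windows are distinct with probability at least $1-n^{-8}$. For such $x$, the link $T_i$ has conditional law $\omega(i,\cdot)$, and $C_{LR}(j)$ is a sum of conditionally independent indicators with total mean $F_j$. By Hoeffding's inequality, it is within $n\eta/3$ of $F_j$ except with probability $2e^{-c\log^6n}$. A union bound over $j$ proves the first estimate. The second follows in the same way, summing over $i'<j\le i$.

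If matches are cut off at position $n-1$, pad the string with a new letter. This replaces fewer than $\ell$ windows and keeps them distinct. It changes $F_j$ by $O(\ell^2)$, so the conclusion is unaffected.
\end{proof}

\subsection{The parameters $G$ and $D$}\label{app:DG}

Here we prove Proposition \ref{prop:DG}. Let $Y\sim M$, and define
\[
\xi(w)=\frac{\mu_2(w)-\mu_1(w)}{M(w)},\qquad B(w)=\frac{\mu_1(w)\mu_2(w)}{M(w)^2}.
\]
Write $\xi_k=\xi(Y_1^k)$, $B_k=B(Y_1^k)$ and $\Lambda_k=nM(Y_1^k)$. Then $(\xi_k)$ is a bounded martingale with $\xi_0=0$, and $\theta\le\Lambda_{k+1}/\Lambda_k\le1-\theta$. Direct calculation gives
\begin{gather}
\frac{\mu_1(w)}{M(w)}=1-(1-\gamma)\xi(w),\qquad \frac{\mu_2(w)}{M(w)}=1+\gamma\xi(w),\label{eq:lr}\\
\xi(wb)-\xi(w)=B(w)\,\frac{\mu_2(b|w)-\mu_1(b|w)}{M(b|w)}=O(\epsilon).\label{eq:incr}
\end{gather}
In particular $B_k=1+O(|\xi_k|)$.

\begin{proof}[Proof of the assertions about $G$]
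Let $\mathcal E$ be a standard exponential variable independent of $Y$. Put $\FF_k=\sigma(\mathcal E,Y_1^k)$ and $\tau=\min\{k\ge0:\Lambda_k<\mathcal E\}$. This stopping time satisfies
\[
\pr(\tau=k+1\mid Y)=e^{-\Lambda_{k+1}}-e^{-\Lambda_k}.
\]
Also $\tau\le C(1+\log^+(n/\mathcal E))$, so $\ep\tau^2\le C\log^2n$. By \eqref{eq:g},
\[
G=\sum_{w,b}M(wb)\,\xi(wb)\,\frac{\sum_{b'\ne b}M(wb')\xi(wb')}{\sum_{b'\ne b}M(wb')}\left(e^{-nM(wb)}-e^{-nM(w)}\right).
\]
The fraction equals $\xi(wb)+O(\epsilon)$ by \eqref{eq:incr}. With $\Gamma=\ep\,\xi_\tau^2$, we obtain
\begin{equation}\label{eq:GGamma}
|G-\Gamma|\le C\epsilon\sqrt\Gamma .
\end{equation}

Next, for any fixed function $\varphi$ on $\alphb$, with mean $\bar\varphi$ under $\pi$,
\begin{equation}\label{eq:wald}
\ep\sum_{1\le k<\tau}\varphi(Y_k)=\bar\varphi\,\ep\tau+O(1+\epsilon\log n).
\end{equation}
To see this, solve $\varphi-\bar\varphi=u-Pu$. Since $Pu(Y_k)=\ep[u(Y_{k+1})\mid\FF_k]+O(\epsilon)$ and $\{k<\tau\}\in\FF_k$, the sum telescopes in expectation.

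Take $\varphi(a)=-\sum_bP_{ab}\log P_{ab}$, for which $\bar\varphi=H$. For $k\ge1$ we have $\ep[\log(\Lambda_k/\Lambda_{k+1})\mid\FF_k]=\varphi(Y_k)+O(\epsilon)$. Therefore
\[
\log n-\ep\log\Lambda_\tau=H\,\ep\tau+O(1+\epsilon\log n).
\]
If $\tau\ge1$ then $\theta\mathcal E\le\Lambda_\tau<\mathcal E$, while $\pr(\tau=0)=e^{-n}$. Thus $\ep\log\Lambda_\tau=O(1)$, and
\begin{equation}\label{eq:tau}
\ep\tau=H^{-1}\log n+O(1+\epsilon\log n).
\end{equation}

Now take $\varphi(a)=\sum_bV_{ab}^2/P_{ab}$, for which $\bar\varphi=I$. By \eqref{eq:incr}, for $k\ge1$,
\[
\ep[(\xi_{k+1}-\xi_k)^2\mid\FF_k]=\epsilon^2\bigl(\varphi(Y_k)+O(\epsilon+|\xi_k|)\bigr).
\]
For $k=0$ the left side is $O(\epsilon^2)$. The sum of these conditional variances over $k<\tau$ has expectation $\Gamma$. By the Cauchy--Schwarz and Doob inequalities,
\[
\ep\sum_{k<\tau}|\xi_k|\le\ep\Bigl[\tau\max_{k\le\tau}|\xi_k|\Bigr]\le C\sqrt\Gamma\,\log n .
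\]
Together with \eqref{eq:wald} and \eqref{eq:tau}, this gives
\begin{equation}\label{eq:Gamma}
\Gamma=\frac IH\,\epsilon^2\log n\,\left(1+O\Bigl(\epsilon+\frac1{\log n}+\sqrt\Gamma\Bigr)\right).
\end{equation}

Since $\Gamma$ is bounded, \eqref{eq:Gamma} implies $\Gamma\le C\epsilon^2\log n$. So the bracket tends to $1$ if $\epsilon^2\log n\to0$. In general, either $\Gamma$ exceeds a fixed small constant or the bracket is at least $1/2$. Hence $\Gamma\ge c\min(1,\epsilon^2\log n)$. It follows that $\epsilon/\sqrt\Gamma\to0$, and so $G=(1+o(1))\Gamma$ by \eqref{eq:GGamma}.
\end{proof}

\begin{proof}[Proof of the assertions about $D$]
For $\rho\in[\theta,1-\theta]$ and $z>0$, let
\[
f(\rho,z)=\frac{e^{-\rho z}-e^{-z}}{1-\rho}=\int_0^1ze^{-(\rho+(1-\rho)v)z}\,dv .
\]
Each of $f$, $|\partial_\rho f|$ and $|z\,\partial_zf|$ is at most $(z+z^2)e^{-\theta z}$. Moreover, for any positive sequence with $z_{k+1}\le(1-\theta)z_k$,
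\begin{equation}\label{eq:geom}
\sum_k(z_k+z_k^2)e^{-\theta z_k/2}\le C .
\end{equation}
Using $p(1-q)-q(1-p)=p-q$ in \eqref{eq:g}, we get
\begin{equation}\label{eq:D}
D=-\ep\sum_{k\ge0}B_k\sum_b\bigl(\mu_2(b|Y_1^k)-\mu_1(b|Y_1^k)\bigr)\,f\bigl(M(b|Y_1^k),\Lambda_k\bigr).
\end{equation}
Hence $|D|\le C\epsilon$ by \eqref{eq:geom}.

Suppose now that $\epsilon^2\log n\to0$. The terms with $k=0$ or $k>\ell$ contribute $o(\epsilon)$ to \eqref{eq:D}, since $\Lambda_0=n$ and $\Lambda_\ell\le n^{-9}$. So
\[
\frac D\epsilon=-\ep\sum_{k=1}^\ell B_k\sum_bV_{Y_kb}\,f\bigl(M(b|Y_1^k),\Lambda_k\bigr)+o(1).
\]
Let $\xi^*=\max_{k\le\ell}|\xi_k|$. By \eqref{eq:incr} and Doob's inequality, $\ep(\xi^*)^2\le C\epsilon^2\ell\to0$.

In the last sum, replace $B_k$ by $1$, $M(b|Y_1^k)$ by $P_{Y_kb}$, and $\Lambda_k$ by $n\mu_1(Y_1^k)$. When $\xi^*\le1/2$, this changes the sum by $O(\epsilon+\xi^*)$, by \eqref{eq:lr}, \eqref{eq:geom} and the bounds on the derivatives of $f$. Both versions of the sum are always bounded by a constant, so the expectation changes by $o(1)$.

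By \eqref{eq:lr}, the laws of $Y_1^\ell$ under $M$ and $\mu_1$ are within $\ep|\xi_\ell|=o(1)$ in total variation. We may therefore take the expectation under $\mu_1$, and then restore the terms with $k>\ell$. With $R_k=-\log\mu_1(Y_1^k)$, this yields
\begin{equation}\label{eq:Dren}
\frac D\epsilon=-\sum_{a,b}V_{ab}\;\ep_{\mu_1}\!\sum_{k\ge1:\,Y_k=a}f\bigl(P_{ab},e^{\log n-R_k}\bigr)+o(1).
\end{equation}

Under $\mu_1$, the values of $R_k$ at successive visits to $a$ form a delayed renewal process. An excursion from $a$ uses the transition $a'\to b$ on average $\pi_{a'}P_{a'b}/\pi_a$ times, so the mean increment is $H/\pi_a$. If $P$ is non-lattice, the increments are non-arithmetic. Indeed, the sum of $\log P$ along any closed walk is the difference of two such sums along closed walks through $a$.

We apply the key renewal theorem in the following form (see \cite[Chapter XI]{feller} and \cite[Appendix A]{janson}). If $(r_l)$ is a delayed renewal process with non-arithmetic increments of finite mean $\nu$, and $\varphi$ is continuous with $|\varphi(v)|\le Ce^{-|v|}$, then $\ep\sum_l\varphi(y-r_l)\to\nu^{-1}\int_{\mathbb R}\varphi$ as $y\to\infty$. With $\varphi(v)=f(P_{ab},e^v)$, the expectation in \eqref{eq:Dren} tends to
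\[
\frac{\pi_a}H\int_0^\infty\frac{e^{-P_{ab}z}-e^{-z}}{1-P_{ab}}\,\frac{dz}z=-\frac{\pi_a}H\,\frac{\log P_{ab}}{1-P_{ab}},
\]
by Frullani's integral. Hence $D/\epsilon\to\kappa/H$.
\end{proof}

\subsection{Locating the extremum}\label{app:min}

We work on the event of Proposition \ref{prop:fluid}. By \eqref{eq:A}, with $t=j/n$,
\begin{equation}\label{eq:approx}
|\psi_{LR}(j)-\Psi_{LR}(t)|\le\frac\eta{1-t},\qquad|\psi_{RL}(j)-\Psi_{RL}(t)|\le\frac\eta t,
\end{equation}
where
\begin{align*}
\Psi_{LR}(t)&=\begin{cases}-(1-\gamma)A_L\,t^2/(1-t),&t\le\gamma,\\ -\gamma^2A_L+\gamma A_R(t-\gamma),&t\ge\gamma,\end{cases}\\
\Psi_{RL}(t)&=\begin{cases}-(1-\gamma)^2A_R+(1-\gamma)A_L(\gamma-t),&t\le\gamma,\\ -\gamma A_R(1-t)^2/t,&t\ge\gamma.\end{cases}
\end{align*}
Put $\Psi=\max(\Psi_{LR},\Psi_{RL})$. The two curves are exchanged by the symmetry $t\mapsto1-t$, $\gamma\mapsto1-\gamma$, $A_L\leftrightarrow A_R$. Constants below may also depend on the gap between $\lambda^*$ and the relevant limit of $\epsilon\log n$.

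\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The hypotheses imply $\kappa\ne0$, $\epsilon^2\log n\to0$ and $\eta=o(\epsilon)$. By Proposition \ref{prop:DG},
\[
A_L=\frac\epsilon H\bigl((1-\gamma)I\epsilon\log n-\kappa+o(1)\bigr),\qquad
A_R=\frac\epsilon H\bigl(\gamma I\epsilon\log n+\kappa+o(1)\bigr).
\]
Suppose that $\kappa>0$. Then $A_L\le-c\epsilon$ and $A_R\ge c\epsilon$. It follows that $\Psi_{RL}\le0\le\Psi_{LR}$, so $\Psi=\Psi_{LR}$. This function is continuous, and its derivative is at least $c\epsilon t$ at every $t\ne\gamma$.

Fix $\delta\in(0,1/2)$. On $[\delta,1-\delta]$, the error in \eqref{eq:approx} is at most $\eta/\delta=o(\epsilon)$. Hence every minimiser of $\psi$ over $\delta n\le j\le(1-\delta)n$ is $n(\delta+o(1))$. Applying this with $\delta/2$ in place of $\delta$ shows that, for large $n$, no unrestricted minimiser lies in $[\delta n,(1-\delta)n]$. Since $\delta$ is arbitrary, $\min(\wgn,1-\wgn)\to0$.

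If $\kappa<0$, then $A_R\le-c\epsilon$ and $A_L\ge c\epsilon$, and the symmetric argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
We first show that
\begin{equation}\label{eq:good}
cG\le A_L,A_R\le G\qquad\text{and}\qquad\eta=o(G).
\end{equation}
Choose $\lambda>\lambda^*$ with $\epsilon\log n\ge\lambda$ eventually. Proposition \ref{prop:DG} gives $G\ge c/\log n$, so $\eta=o(G)$. Along a subsequence on which $\epsilon^2\log n$ is bounded away from zero, $D/G\to0$. Along one on which it tends to zero, $D/G=(\kappa+o(1))/(I\epsilon\log n)$. In both cases, and hence along the whole sequence,
\[
-\gamma\,\frac{\lambda^*}\lambda-o(1)\le\frac DG\le(1-\gamma)\frac{\lambda^*}\lambda+o(1).
\]
Now \eqref{eq:A} and $A_L+A_R=G$ give \eqref{eq:good}.

By \eqref{eq:good}, $\Psi(\gamma)\le-cG$, and so $\psi(m)\le-cG/2$ for large $n$. Fix a small $\delta>0$. For $j\le\delta n$,
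\[
\psi(j)\ge\psi_{LR}(j)\ge-2G\delta^2-2\eta>\psi(m).
\]
The same holds for $j\ge(1-\delta)n$, using $\psi_{RL}$. Thus $\wgn\in[\delta,1-\delta]$.

For $t\le\gamma$ we have $t^2/(1-t)\le t\gamma/(1-\gamma)$. With \eqref{eq:good} and the symmetry, this shows that each of $\Psi_{LR}$ and $\Psi_{RL}$ exceeds its value at $\gamma$ by at least $cG|t-\gamma|$. The same then holds for $\Psi$. By \eqref{eq:approx},
\[
cG|\wgn-\gamma|\le\Psi(\wgn)-\Psi(\gamma)\le2\eta/\delta .
\]
Therefore $|\wgn-\gamma|\le C\eta/G\le Cn^{-1/2}\log^4n$.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex:fair}]
Here $M(b|w)=1/|\alphb|+O(\epsilon)$ for all $w$ and $b$. The differences $\mu_2(b|w)-\mu_1(b|w)$ sum to zero over $b$, so we may subtract $f(1/|\alphb|,\Lambda_k)$ from the last factor in \eqref{eq:D}. The bound on $\partial_\rho f$ and \eqref{eq:geom} then give $|D|\le C\epsilon^2$. Since $G\ge c\min(1,\epsilon^2\log n)$, we have $D=o(G)$ and, by the assumption on $\epsilon$, also $\eta=o(G)$. So \eqref{eq:good} holds, and the preceding proof gives $|\wgn-\gamma|\le C\eta/G\to0$.
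\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
By Proposition \ref{prop:fluid}, for all $j$,
\[
\bigl|\chi(j)-|D|h(t)-Gh(t)^2\bigr|\le3\eta .
\]
We have $G>0$, and both $h(\gamma)-h(t)$ and $h(\gamma)^2-h(t)^2$ are at least $c|t-\gamma|$. Hence
\[
|\tgn-\gamma|\le\frac{C\eta}{|D|+G}.
\]
Proposition \ref{prop:DG} gives $G\ge c\epsilon^2$, which proves the first bound. Now let $P$ be non-lattice and $\kappa\ne0$. Along subsequences with $\epsilon^2\log n\to0$ we have $|D|/\epsilon\to|\kappa|/H$. Along those on which $\epsilon^2\log n$ is bounded away from zero we have $G/\epsilon\to\infty$. Thus $|D|+G\ge c\epsilon$, which proves the second bound.
\end{proof}

\end{document}
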